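\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\RH}{\mathrm{RH}}
\newcommand{\val}{\operatorname{val}}

\title{\bfseries The Complexity of Receding-Horizon Planning\\ with Multi-Step Transition Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who sees predictions of the next $K$ transitions, refreshed every period, faces an exponentially large information state. We determine the cost of near-optimal planning in this setting. Let $n$ measure the MDP size, the horizons, and the inverse accuracy. The best previous planner takes time $n^{O(K)}$. We give a planner that takes time $(\log|\cS|)^{O(K)}n^{O(1)}$, and we prove a matching lower bound under the randomized Exponential Time Hypothesis. Polynomial time is therefore possible for $K=O(\log n/\log\log n)$ and no further. When $K$ is unrestricted, we show that it is PSPACE-complete to distinguish an optimal value near its maximum from one near zero. This holds with two actions, exact predictions, and independent transition rows. Unless $\mathrm{PSPACE}=\mathrm{MA}$, good receding-horizon policies thus have no polynomial-size circuit representation. A slightly longer prediction removes the obstacle. For every $K$, a polynomial-time policy that sees $(1+\log\log n/\log n)K$ steps attains the optimal $K$-step value up to the target error, and the order of this increase is optimal.
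\end{abstract}

\section{Introduction}

Forecasts used in control are usually refreshed as time passes. A storage operator, for example, learns about one more hour of wind output every hour. In a Markov decision process (MDP), this gives the \emph{receding-horizon} protocol: before each action, the decision maker sees predictions for the next $K$ transitions. The whole prediction window then enters the state of the dynamic program.

Lu et al.\ (2026) avoid this enlargement by refreshing predictions only once every $K$ periods. Their \emph{block-feedback} protocol has a Bellman equation on the original state space. It also gives up value. In their storage experiment with $K=3$, block feedback saves $12.9\%$ of cost and receding-horizon control saves $16.2\%$. They close by asking whether the benefit of frequent updates can be kept with a low-dimensional representation.

Existing complexity results treat $K$ as a constant. Exact receding-horizon planning is NP-hard for $K\ge2$ (Pla et al., 2026a), while near-optimal planning takes time polynomial in the other parameters, with degree proportional to $K$ (Pla et al., 2026b). These results leave open whether near-optimal planning needs any superpolynomial dependence on $K$.

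We settle both questions under standard complexity assumptions. We do so for a family of protocols that refresh the prediction every $m$ periods, with receding horizon at $m=1$ and block feedback at $m=K$.

\subsection{Main Contributions}

Write $H=(1-\gamma)^{-1}$ for the effective horizon and $d=\lceil K/m\rceil$ for the number of refreshes per window. For accuracy $\varepsilon\in(0,1]$ and failure probability $\delta\in(0,1)$, put
\[
n=|\cS|+|\cA|+K+H+\varepsilon^{-1}+\ln(1/\delta),\qquad
\lambda=2+\log|\cS|,\qquad
\alpha=\frac{\log\log n}{\log n},
\]
where $\log$ has base two.

\subsubsection{Planning with Optimal Dependence on the Prediction Horizon}
We compute an $\varepsilon$-optimal policy in time $\lambda^{O(d)}n^{O(1)}$ (Theorem~\ref{thm:upper}). The polynomial has an absolute degree, so receding-horizon planning is fixed-parameter tractable in $K$. Predictions may be noisy, partial, continuous, and dependent across rows. Under the randomized Exponential Time Hypothesis, time $\lambda^{o(d)}n^{O(1)}$ is impossible (Theorem~\ref{thm:eth}).

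\subsubsection{Inapproximability and Limits of Representation}
Values lie in $[0,H]$. When $K$ is part of the input, it is PSPACE-complete to distinguish value at least $0.99H$ from value at most $0.01H$ (Theorem~\ref{thm:pspace}). The hard instances use the basic lookahead model, in which each state-action pair has its own independent, exactly revealed successor. Polynomial-size circuits for good policies would imply $\mathrm{PSPACE}=\mathrm{MA}$, however long they took to find.

\subsubsection{Polynomial Time from a Slightly Longer Prediction}
For every $K$, a polynomial-time policy with $(1+\alpha)K$ steps of prediction earns the optimal $K$-step receding-horizon value up to $\varepsilon$ (Corollary~\ref{cor:poly}). A compact representation that keeps the value of frequent updates therefore exists once the window is lengthened by a vanishing fraction. The fraction $\alpha$ cannot be replaced by $o(\alpha)$.

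\subsection{Related Literature}

\subsubsection{Planning with Lookahead Information}
Merlis (2024) studies one-step lookahead. Merlis (2026) and Lu et al.\ (2026) handle longer predictions by processing them in blocks. The closest work is Pla et al.\ (2026b). For error $\varepsilon H$ with exact predictions, they sample $N=\widetilde O(K|\cS||\cA|H^4/\varepsilon^2)$ transition tables and run value iteration on all $N^K$ windows formed from them. They extend the solution to new windows by observing that a window is completely replaced after $K$ periods. Our algorithm uses the same observation, with a much smaller set of windows that is redrawn at each iteration.

\subsubsection{Nested Expectations}
Our estimator has the multilevel Picard form used by Giles et al.\ (2019) and, for Bellman equations, by Beck et al.\ (2023). That form builds on multilevel Monte Carlo (Giles, 2008). Syed and Wang (2023) and \c{S}en et al.\ (2026) show that, at fixed nesting depth, multilevel methods keep the depth out of the exponent of $\varepsilon^{-1}$. We need, in addition, a cost per level that is polylogarithmic in $|\cS|$ and a depth that does not grow with $H$.

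\subsubsection{Interactive Proofs and Stochastic Planning}
The link between stochastic planning and PSPACE goes back to Papadimitriou (1985), and Condon et al.\ (1997) used proof systems to obtain inapproximability. We use the protocols of Lund et al.\ (1992), Shamir (1992), and Shen (1992), run by a space-bounded verifier in the spirit of Condon (1991). Paying a prover for truthful reports is the idea behind rational proofs (Azar and Micali, 2012). The new step is to realize such a protocol inside an explicit, fully observed MDP with independent transitions.

\section{Model and Decision Protocols}

\subsection{Transition Predictions}
Let $(\cS,\cA,P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$. A \emph{table} $\sigma\in\mathcal Q=\Delta(\cS)^{\cS\times\cA}$ gives a next-state distribution for each state-action pair. The predictions $\Sigma_0,\Sigma_1,\ldots$ are independent tables with a common law $\mu$ and mean $P$. Given all predictions and the history, $S_{t+1}\sim\Sigma_t(\cdot\mid S_t,A_t)$. An action that is not covered by predictions has its rows fixed at $P$.

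Predictions are \emph{exact and independent} if every row of $\Sigma_t$ is a point mass at an independent draw from $P(\cdot\mid s,a)$. This is the perfect-lookahead model of Pla et al.\ (2026b). Our upper bounds allow any $\mu$, and our lower bounds use only this special case.

\subsection{Periodic Refresh}
Fix $1\le m\le K$. Under the \emph{$(K,m)$ protocol}, the decision maker at time $t$ knows the past states and actions, the current state, and all $\Sigma_u$ with $u<m\lfloor t/m\rfloor+K$. The value
\[
V^\pi(s)=\E^\pi\Big[\sum_{t\ge0}\gamma^tr(S_t,A_t)\,\Big|\,S_0=s\Big]
\]
averages over all predictions. Let $V^*_{K,m}$ be its supremum over policies, and write $V^{\RH}_K=V^*_{K,1}$. Since $t-m+1\le m\lfloor t/m\rfloor\le t$,
\begin{equation}\label{eq:sandwich}
V^{\RH}_{K-m+1}\le V^*_{K,m}\le V^{\RH}_K .
\end{equation}

A planner receives $r$, $\gamma$, and a sampler for $\mu$. Its running time bounds both its offline work and the work needed to select one action. Upper bounds count samples and arithmetic operations.

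\section{Bellman Theory on Prediction Windows}

For a table $\sigma$ and a window $w=(\sigma_0,\ldots,\sigma_{K-1})$, define
\[
(\mathcal B_\sigma v)(s)=\max_a\Big\{r(s,a)+\gamma\sum_{s'}\sigma(s'\mid s,a)v(s')\Big\},
\qquad
\Phi_w=\mathcal B_{\sigma_0}\circ\cdots\circ\mathcal B_{\sigma_{m-1}} .
\]
Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^{\cS}$. The map $\Phi_w$ sends $[0,H]^{\cS}$ into itself and is a $\gamma^m$-contraction. A refresh reveals a \emph{batch} $\xi\sim\mu^m$. Let $w\oplus\xi$ be the window obtained by deleting the first $m$ tables of $w$ and appending $\xi$. For a measurable continuation value $C:\mathcal Q^K\to[0,H]^{\cS}$, set
\[
(\cT C)(w)=\E_\xi\big[\Phi_{w\oplus\xi}\big(C(w\oplus\xi)\big)\big].
\]
This operator is a $\gamma^m$-contraction. Let $C^*$ be its fixed point.

The \emph{greedy policy} $\pi_C$ acts as follows. At a refresh with window $w$, it runs $m$ steps of backward induction from the terminal value $C(w)$. It follows the resulting feedback rule until the next refresh. Let $W_k$ denote the window at time $km$.

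\begin{lemma}[Greedy policies]\label{lem:greedy}
Given $W_0=w$, the optimal value vector is $\Phi_w(C^*(w))$. The loss of $\pi_C$ from any initial state is at most
\[
2\sum_{k\ge0}\gamma^{m(k+1)}\,\E\big[\|C(W_k)-C^*(W_k)\|\ \big|\ W_0=w\big].
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}. Because $dm\ge K$, we also have the \emph{renewal property}
\begin{equation}\label{eq:renewal}
w\oplus\xi_1\oplus\cdots\oplus\xi_d\quad\text{does not depend on }w.
\end{equation}

\section{Efficient Planning}

\subsection{Multilevel Window Iteration}

We first define a random approximation $\cE_{j,\ell}$ of $\cT^j$ at accuracy level $\ell\ge0$. Set $\cE_{0,\ell}C=C$. For $j\ge1$, set
\begin{equation}\label{eq:est}
(\cE_{j,\ell}C)(w)=\operatorname{clip}\Big(\sum_{i=0}^{\ell}5^{i-\ell}\sum_{u=1}^{5^{\ell-i}}D_{i,u}\Big),
\end{equation}
where $\operatorname{clip}$ projects each coordinate onto $[0,H]$ and
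\[
D_{i,u}=\Phi_{w'}\big((\cE_{j-1,i}C)(w')\big)-\mathbf 1\{i\ge1\}\,\Phi_{w'}\big((\cE_{j-1,i-1}C)(w')\big),
\qquad w'=w\oplus\xi_{i,u}.
\]
Every pair $(i,u)$ uses a fresh batch $\xi_{i,u}$ and fresh independent copies of the depth-$(j-1)$ operators. The batches form a tree. This tree is drawn once and then used for every $w$.

\begin{lemma}[Multilevel estimate]\label{lem:ml}
Let $\Gamma=28\sqrt\lambda$. The recursion tree of $\cE_{j,\ell}$ has at most $4^j8^\ell$ nodes. For every fixed $C$ and $w$,
\[
\big(\E\|(\cE_{j,\ell}C)(w)-(\cT^jC)(w)\|^2\big)^{1/2}\le H\,\Gamma^j2^{-\ell}.
\]
\end{lemma}

By \eqref{eq:renewal}, the windows at which $\cE_{d,\ell}$ evaluates $C$ depend only on its tree. We call them its \emph{leaf windows}. Storing $C$ on the leaf windows therefore determines $\cE_{d,\ell}C$ on all of $\mathcal Q^K$.

The algorithm uses the parameters
\[
\zeta=\frac{\varepsilon}{4H},\qquad
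\ell=\Big\lceil\log\frac{8H^2\Gamma^d}{\zeta}\Big\rceil,\qquad
J=\Big\lceil H\ln\frac{8H}{\zeta}\Big\rceil,
\]
and the least odd integer $R\ge8\ln(H/(\zeta\delta))$.

\paragraph{Algorithm 1 (multilevel window iteration).}
\begin{enumerate}
\item Set $C_0=0$. For $b=1,\ldots,J$, draw a fresh copy $\cE^{(b)}$ of $\cE_{d,\ell}$ and tabulate $C_{b-1}$ on its leaf windows. The tree and these values represent $C_b=\cE^{(b)}C_{b-1}$.
\item Perform Step 1 independently $R$ times. Let $\widehat C(w)$ be the coordinatewise median of the $R$ vectors $C_J(w)$.
\item Return $\widehat\pi=\pi_{\widehat C}$.
\end{enumerate}

The signed sum in \eqref{eq:est} need not be a contraction, so iterating a single sampled operator could amplify errors. Redrawing the tree makes earlier errors propagate only through the true operator $\cT^d$.

\subsection{Planning Guarantees}

\begin{theorem}[Near-Optimal Planning]\label{thm:upper}
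For every prediction law $\mu$ and all $1\le m\le K$, Algorithm 1 runs in time
\[
\lambda^{O(d)}n^{O(1)}\le d^{O(d)}n^{O(1)},
\]
with absolute constants in the exponents. With probability at least $1-\delta$, it returns a policy with $\|V^*_{K,m}-V^{\widehat\pi}\|\le\varepsilon$.

For exact predictions, take $R$ to be an odd integer at least $8\ln(|\cS|^{K|\cS||\cA|}/\delta)$. Within the same time bound, and with the same probability, the policy is then $\varepsilon$-optimal simultaneously from every state and every initial window.
\end{theorem}

\begin{corollary}[Polynomial-Time Planning]\label{cor:poly}
Each of the following can be computed in time $n^{O(1)}$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $K=O(1/\alpha)$, an $\varepsilon$-optimal $K$-step receding-horizon policy.
\item[(b)] For every $K$, a policy that sees at most $(1+\alpha)K$ steps ahead and has value at least $V^{\RH}_K-\varepsilon$.
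\item[(c)] For every $K$, policies $\pi_{K+1},\ldots,\pi_{2K}$, where $\pi_k$ sees at most $k$ steps ahead, such that
\[
\frac1K\sum_{k=K+1}^{2K}\big(V^{\RH}_k(s)-V^{\pi_k}(s)\big)\le\varepsilon+\alpha H\qquad\text{for every }s.
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}. Part (c) shows that, even without extra prediction, a polynomial-time policy loses a constant fraction of $H$ at only a small share of horizons.

\paragraph{Revised and correlated forecasts.}
The first guarantee in Theorem~\ref{thm:upper} extends to forecasts that are revised over time. Let $m=1$, let $w$ list the last $K$ terms of an observed i.i.d.\ sequence of innovations, and let the current table be a known, efficiently computable function $\sigma(w)$. Tables may then be correlated across $K$ periods. The proof applies unchanged with $\Phi_w=\mathcal B_{\sigma(w)}$, since it uses only independent batches, contraction, and \eqref{eq:renewal}.

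\section{Matching Lower Bounds}

In this section, predictions are exact and independent, and $P$ is given explicitly. The lower bounds apply even to a very weak guarantee.

\begin{definition}[Weak planner]
Given an MDP, a state $s_0$, and $(K,m)$, a \emph{weak planner} returns a $K$-step receding-horizon policy $\pi$ such that, with probability at least $2/3$,
\[
V^\pi(s_0)\ge V^{\RH}_{K-m+1}(s_0)-H/2.
\]
\end{definition}

By \eqref{eq:sandwich}, Algorithm 1 with $\varepsilon=1/2$ and $\delta=1/3$ is a weak planner. We use these values in the definition of $n$ below.

\subsection{Hardness Results}

\begin{theorem}[PSPACE-Completeness of Approximation]\label{thm:pspace}
Fix a rational $\eta\in(0,1/2)$. Given an MDP, a state $s_0$, and integers $K$ and $H$ in unary, it is PSPACE-complete to distinguish
\[
V^{\RH}_K(s_0)\ge(1-\eta)H\qquad\text{from}\qquad V^{\RH}_K(s_0)\le\eta H .
\]
This holds with two actions and rewards in $\{0,1\}$. Moreover:
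\begin{enumerate}
\item[(a)] A polynomial-time weak planner for $m=1$ would imply $\mathrm{PSPACE}=\mathrm{BPP}$.
\item[(b)] Suppose every instance has a policy with loss at most $H/2$ at $s_0$ that is computed by a polynomial-size circuit from the state, the window, and random bits. Then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{enumerate}
\end{theorem}

The randomized Exponential Time Hypothesis (ETH) states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$.

\begin{theorem}[Optimal Dependence on the Number of Refreshes]\label{thm:eth}
Assume randomized ETH. There is a constant $c>0$ for which the following hold on instances with $K=dm$, where $m$ is any fixed positive integer or any fixed integer power of $d$.
\begin{enumerate}
\item[(a)] No weak planner runs in time $\lambda^{cd}n^{O(1)}$ or $d^{cd}n^{O(1)}$.
\item[(b)] If $\omega(n)\to\infty$, no weak planner runs in time $n^{O(1)}$ on all instances with $d\le\omega(n)/\alpha$.
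\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:upper}. Part (b) with $m=1$ matches Corollary~\ref{cor:poly}(a). For $m\ge2$, a weak planner sees a fraction $\Theta(1/d)$ further than its benchmark, so part (b) also matches Corollary~\ref{cor:poly}(b).

\subsection{Embedding an Interactive Proof}

Both theorems follow from a reduction through a one-player game.

\begin{definition}[Claim game]
A claim game $\cG$ has the following data:
\begin{itemize}
\item a layered graph on $X_0=\{x_0\},X_1,\ldots,X_T$, with some vertices of $X_T$ marked accepting;
\item an integer $q$ and index sets $I_t\subseteq\{1,\ldots,t-1\}$;
\item for each $x\in X_t$ and $i\in I_t$, a \emph{claim} $x[i]\in[q]=\{1,\ldots,q\}$.
\end{itemize}
Every vertex of $X_{t-1}$ must have a successor with each claim vector in $[q]^{I_t}$. In round $t$, the player chooses a successor $x_t$ of $x_{t-1}$ and then sees an independent uniform \emph{challenge} $\rho_t\in[q]$. The player wins if $x_T$ is accepting and $x_t[i]=\rho_i$ for all $t$ and all $i\in I_t$. Let $\val(\cG)$ be the largest winning probability, and let $|\cG|=q+\sum_t|X_t|$.
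\end{definition}

\begin{proposition}[Embedding]\label{prop:embed}
Fix a rational $\eta\in(0,1/2)$. Given a claim game with $T$ rounds and an integer $m\ge1$, put $K=(T+2)m$. In time polynomial in $|\cG|$ and $m$, one can construct an MDP and a state $s_0$ with the following properties. The horizon $H$ is a polynomially bounded integer. Every trajectory from $s_0$ is absorbed within $H$ periods. The reward is one at an absorbing goal state and zero elsewhere.
\begin{enumerate}
\item[(i)] If $\val(\cG)=1$, then $V^{\RH}_{K-m+1}(s_0)\ge(1-\eta)H$.
\item[(ii)] If $\val(\cG)\le1/2$, every $K$-step receding-horizon policy reaches the goal with probability at most $\eta/2$.
\end{enumerate}
\end{proposition}

The far end of the prediction window supplies the challenges, and the current actions supply the player's moves. There are two obstacles to checking the claims. First, a challenge affects the state only after the game is over, and the state is too small to remember all claims until then. Second, different states have independent transitions, so two paths that read the same random outcome have merged and lost their memory.

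We let the decision maker's incentives enforce the claims. A rare signal makes it profitable to leave the game immediately. Leaving preserves access to one lottery for each current claim, and a true claim gives a better lottery than any false one. The signal appears only after the claims are made. A false claim therefore has an expected cost, which we make larger than the prize for acceptance. Appendix~\ref{app:embed} gives the construction and an exact formula for its winning probability.

\section{Conclusion}

The cost of planning with transition predictions is governed by the number $d$ of refreshes per window. Under randomized ETH, it is $(\log|\cS|)^{\Theta(d)}$ in the worst case, up to polynomial factors. Refreshing every period makes approximation PSPACE-complete. Refreshing $O(\log n/\log\log n)$ times in a slightly longer window recovers the same value in polynomial time.

The polynomial in Theorem~\ref{thm:upper} has a large degree, and we make no claim about practical speed. The instances in Theorem~\ref{thm:eth} have growing action sets, so the sharp dependence on $d$ for a fixed number of actions remains open.

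\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item P.~Azar and S.~Micali (2012). Rational proofs. \emph{STOC}.
\item C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
\item A.~Condon (1991). Space-bounded probabilistic game automata. \emph{J. ACM} 38(2).
\item A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor (1997). Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.} 26(2).
\item L.~D\"umbgen, S.~van de Geer, M.~Veraar, and J.~Wellner (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117(2).
\item M.~Giles (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56(3).
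\item M.~Giles, A.~Jentzen, and T.~Welti (2019). Generalised multilevel Picard approximations. arXiv:1911.03188.
\item R.~Impagliazzo, R.~Paturi, and F.~Zane (2001). Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63(4).
\item C.~Lu, Z.~Chen, T.~Li, C.~Wu, and A.~Wierman (2026). Reinforcement learning with multi-step transition predictions: A Bellman theory. arXiv:2610.32887.
\item C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan (1992). Algebraic methods for interactive proof systems. \emph{J. ACM} 39(4).
\item N.~Merlis (2024). Reinforcement learning with lookahead information. \emph{NeurIPS}.
\item N.~Merlis (2026). Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418.
\item C.~Papadimitriou (1985). Games against nature. \emph{J. Comput. Syst. Sci.} 31(2).
\item C.~Pla, H.~Richard, M.~Abeille, N.~Merlis, and V.~Perchet (2026a). On the hardness of reinforcement learning with transition look-ahead. \emph{AISTATS}. arXiv:2510.19372.
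\item C.~Pla, H.~Richard, M.~Abeille, and V.~Perchet (2026b). Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.
\item M.~Puterman (1994). \emph{Markov Decision Processes}. Wiley.
\item B.~\c{S}en, Y.~Hu, and D.~Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.
\item A.~Shamir (1992). IP = PSPACE. \emph{J. ACM} 39(4).
\item A.~Shen (1992). IP = PSPACE: Simplified proof. \emph{J. ACM} 39(4).
\item Y.~Syed and G.~Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.
\end{list}

\appendix
\section*{Appendix Roadmap}
Appendix~\ref{app:upper} analyzes the planner. Appendix~\ref{app:embed} turns claim games into MDPs. Appendix~\ref{app:games} constructs hard claim games and completes the lower bounds.

\section{Planning Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:greedy}}
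No prediction arrives between refreshes, and the next batch is independent of the past. The process $(S_{km},W_k)$ is therefore controlled through within-period decision rules, with discount $\gamma^m$. Optimizing such a rule by backward induction gives the optimality equation
\[
U(w)=\Phi_w\big(\E_\xi U(w\oplus\xi)\big).
\]
By discounted dynamic programming (Puterman, 1994), its unique bounded solution is the optimal value. The function $U^*(w)=\Phi_w(C^*(w))$ satisfies $\E_\xi U^*(w\oplus\xi)=C^*(w)$, so it is this solution.

Replacing the terminal value $C^*(w)$ by $C(w)$ changes the $m$-step return of any rule by at most $\gamma^m\|C(w)-C^*(w)\|$. The rule used by $\pi_C$ thus has a Bellman residual, relative to $U^*$, of at most twice this amount. The loss of a policy is the expected discounted sum of its residuals. The law of $W_k$ does not depend on the actions, which gives the stated bound. \qed

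\subsection{Proof of Lemma~\ref{lem:ml}}

\paragraph{Step 1. Bound sums in the maximum norm.}
For independent bounded random vectors $X_i\in\mathbb R^{\cS}$,
\begin{equation}\label{eq:nem}
\E\Big\|\sum_i(X_i-\E X_i)\Big\|^2\le16\lambda\sum_i\E\|X_i\|^2 .
\end{equation}
This is a form of Nemirovski's inequality (D\"umbgen et al., 2010). To check the constant, let $\epsilon_i$ be independent uniform signs. Symmetrization bounds the left side by $4\E\|\sum_i\epsilon_iX_i\|^2$. For fixed vectors $x_i$, the inequalities of Jensen and Khintchine give
\[
\E\Big\|\sum_i\epsilon_ix_i\Big\|^2
\le\Big(\sum_s\E\Big|\sum_i\epsilon_ix_i(s)\Big|^{2\lambda}\Big)^{1/\lambda}
\le|\cS|^{1/\lambda}\,2\lambda\sum_i\|x_i\|^2 .
\]
Since $|\cS|^{1/\lambda}\le2$, this proves \eqref{eq:nem}.

\paragraph{Step 2. Bound the error.}
We use induction on $j$, for all $\ell$ and $w$ at once. The error is zero at $j=0$. Let $j\ge1$ and $A=H\Gamma^{j-1}$. Clipping cannot increase the error, so consider the unclipped sum in \eqref{eq:est}. Its mean telescopes to
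\[
\E\,\Phi_{w'}\big((\cE_{j-1,\ell}C)(w')\big),\qquad w'=w\oplus\xi .
\]
Since $\Phi_{w'}$ is nonexpansive, the induction hypothesis puts this mean within $A2^{-\ell}$ of $(\cT^jC)(w)$.

For $i\ge1$, condition on $\xi_{i,u}$ and compare both inner estimates with $(\cT^{j-1}C)(w')$. This gives
\[
(\E\|D_{i,u}\|^2)^{1/2}\le A2^{-i}+A2^{-i+1}=3A2^{-i}.
\]
The final bound also holds for $i=0$, because $\|D_{0,u}\|\le H$. The $D_{i,u}$ are independent. By \eqref{eq:nem}, the mean squared distance of the sum from its mean is at most
\[
16\lambda\sum_{i=0}^\ell5^{i-\ell}\cdot9A^24^{-i}
=144\lambda A^24^{-\ell}\sum_{i=0}^\ell(4/5)^{\ell-i}
\le720\lambda A^24^{-\ell}.
\]
The total error is at most $(1+\sqrt{720\lambda})A2^{-\ell}\le\Gamma A2^{-\ell}$.

\paragraph{Step 3. Count the nodes.}
There is one node when $j=0$. By induction, the number at depth parameter $j\ge1$ is at most
\[
1+\sum_{i=0}^\ell5^{\ell-i}\,4^{j-1}\cdot\frac98\,8^i
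\le1+\frac98\cdot\frac83\,4^{j-1}8^\ell\le4^j8^\ell .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1. Control one run.}
Let $a_b=\sup_w\E\|C_b(w)-C^*(w)\|$, so $a_0\le H$. The tree of $\cE^{(b)}$ is independent of $C_{b-1}$. Conditioning on $C_{b-1}$ and applying Lemma~\ref{lem:ml} gives
\[
\E\|C_b(w)-(\cT^dC_{b-1})(w)\|\le\frac{\zeta}{8H}.
\]
Applying the contraction property of $\Phi$ a total of $d$ times gives
\[
\|(\cT^dC_{b-1})(w)-C^*(w)\|\le\gamma^{md}\,\E_W\|C_{b-1}(W)-C^*(W)\|,
\]
where $W=w\oplus\xi_1\oplus\cdots\oplus\xi_d$ uses independent batches. Hence $a_b\le\zeta/(8H)+\gamma a_{b-1}$, and
\[
a_J\le\zeta/8+\gamma^JH\le\zeta/4 .
\]

\paragraph{Step 2. Take medians.}
Fix $w$. By Markov's inequality, one run has error above $\zeta$ at $w$ with probability at most $1/4$. If more than half of the runs have error at most $\zeta$, so does their coordinatewise median. Hoeffding's inequality gives
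\begin{equation}\label{eq:median}
\mathbb P\big(\|\widehat C(w)-C^*(w)\|>\zeta\big)\le e^{-R/8}.
\end{equation}
The expected $\mu^K$-measure of the windows with error above $\zeta$ is therefore at most $\zeta\delta/H$. With probability at least $1-\delta$, their measure is at most $\zeta/H$. On this event, $\E_{W\sim\mu^K}\|\widehat C(W)-C^*(W)\|\le2\zeta$. Every $W_k$ has law $\mu^K$, so Lemma~\ref{lem:greedy} bounds the loss by $4H\zeta=\varepsilon$.

With exact predictions, there are at most $|\cS|^{K|\cS||\cA|}$ windows. For the second choice of $R$, a union bound in \eqref{eq:median} gives error at most $\zeta$ on all of them with probability at least $1-\delta$. Lemma~\ref{lem:greedy} then applies to every initial window.

\paragraph{Step 3. Count operations.}
Each tree has at most
\[
Z=4^d8^\ell\le4^d\big(64H^3\Gamma^d/\varepsilon\big)^3=\lambda^{O(d)}H^9\varepsilon^{-3}
\]
nodes. Given its stored leaf values, $C_b$ can be evaluated at any window in $O(ZK|\cS|^2|\cA|)$ operations. The next iteration needs at most $Z$ such evaluations. The offline cost is thus $O(RJZ^2K|\cS|^2|\cA|)$, and each refresh costs $O(RZK|\cS|^2|\cA|)$. For exact predictions and rational input, all computed values share a denominator of polynomial length, so the bound also holds in bit complexity, up to a polynomial in the input length.

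Finally, if $\lambda\le d^2$, then $\lambda^d\le d^{2d}$. Otherwise $\lambda^d\le2^{\sqrt\lambda\log\lambda}\le4^\lambda=16|\cS|^2$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}
Since $\lambda\le(\log n)^2$, Algorithm 1 takes polynomial time whenever $d=O(1/\alpha)$. This proves (a).

Put $m=\lceil\alpha K\rceil$. For (b), run the algorithm on the $(K+m-1,m)$ protocol. Its window has length at most $(1+\alpha)K$, and $d\le1/\alpha+2$. By \eqref{eq:sandwich}, its optimal value is at least $V^{\RH}_K$.

For (c), run the algorithm on each $(k,m)$ protocol with failure probability $\delta/K$. Here $d\le2/\alpha+1$. By \eqref{eq:sandwich}, the loss at horizon $k$ is at most $\varepsilon+V^{\RH}_k(s)-V^{\RH}_{k-m+1}(s)$. Summed over $k$, the differences telescope to at most $(m-1)H\le\alpha KH$. \qed

\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

We first take $m=1$, so $K=T+2$. We build one episode whose optimal winning probability is an affine function of $\val(\cG)$. We then amplify the gap and slow down time.

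Every nonabsorbing state below includes its time index. Only the table for that time can affect a transition from that state. All other entries are independent of the relevant ones, so observing them amounts to private randomization. We ignore them.

\subsection{One Episode}
Set
\[
\beta=\frac1{8T},\qquad\theta=\frac1{8qT},\qquad\kappa=\frac{\beta\theta}4 .
\]

\paragraph{Lanes.}
A \emph{lane} is a path with one state at each time $T+2,\ldots,2T+2$. Its last transition is a \emph{lottery}, which ends the episode at time $2T+3$ with a win or a loss. A lane may also have a \emph{gate in round $t$}, where $1\le t\le T$. This means that its transition at time $T+1+t$ is random. The gate is \emph{open} if that transition stays in the lane. Otherwise the transition enters a dead lane. The episode has the following lanes, for $i,t\in[T]$ and $\rho\in[q]$.

\begin{center}
\begin{tabular}{lccc}
\toprule
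Lane & Round of gate & Probability gate is open & Probability lottery wins\\
\midrule
Challenge $(i,\rho)$ & $i$ & $1/\rho$ & $\theta\rho$\\
Signal $t$ & $t$ & $\beta$ & $1/2$\\
Accept & none & -- & $1/4+\kappa$\\
Reject & none & -- & $1/4$\\
Dead & none & -- & $0$\\
\bottomrule
\end{tabular}
\end{center}

In a lane, one action advances. Every other action leads deterministically to the dead lane, or to a loss at the last step. Each gate and each lottery is thus a single transition row, and all of them are independent.

\paragraph{Playing the game.}
At time $t\le T$, the \emph{game states} are the vertices of $X_t$. The episode starts at $x_0$. At $x\in X_t$, the following deterministic moves are available.
\begin{itemize}
\item If $t<T$, move to any successor of $x$.
\item If $t\ge1$, \emph{exit}. The process then waits until time $T+1$ in states that remember $x$. At that time it enters one lane of its choice among signal lane $t$ and the challenge lanes $(i,x[i])$, $i\in I_t$.
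\item If $t=T$, \emph{finish}. After one intermediate state, the process enters the accept lane if $x$ is accepting, and the reject lane otherwise.
\end{itemize}
Outside the lanes, spare actions repeat an available move.

\paragraph{What is observed.}
At time $t$, the decision maker sees the transitions up to time $t+T+1$. Nothing random in the episode is visible at time $0$. The gates of round $t$ first become visible at time $t$, which is after $x_t$ has been chosen and before the decision to exit from $x_t$. The lotteries first become visible at time $T+1$, when the lane is chosen.

\begin{lemma}[Episode value]\label{lem:episode}
The optimal probability of winning the episode is $p_0+\kappa_0\val(\cG)$, where $\kappa_0=(1-\beta)^T\kappa$ and
\[
p_0=\sum_{t=1}^T\beta(1-\beta)^{t-1}\Big[1-\frac12\Big(1-\frac{\theta(q+1)}2\Big)^{|I_t|}\Big]+\frac{(1-\beta)^T}4 .
\]
\end{lemma}

\begin{proof}
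\emph{Step 1. Identify the challenges.}
Let $\rho_i$ be the largest $\rho$ for which lane $(i,\rho)$ is open. It exists because lane $(i,1)$ is always open. The $\rho_i$ are independent and uniform, since
\[
\mathbb P(\rho_i=\rho)=\frac1\rho\prod_{j=\rho+1}^q\Big(1-\frac1j\Big)=\frac1q .
\]
Put $Y_{i,\rho}=\rho\cdot\mathbf 1\{\text{lane }(i,\rho)\text{ is open}\}$. Then
\begin{equation}\label{eq:truth}
Y_{i,\rho_i}=\rho_i,\qquad Y_{i,\rho}\le\rho_i-1\quad\text{for }\rho\ne\rho_i .
\end{equation}

\emph{Step 2. Find the optimal exit time.}
Let $z_t$ indicate that signal lane $t$ is open. After an exit, the decision maker sees every gate and lottery before choosing a lane. It can win exactly when some accessible lane is open and has a winning lottery. The conditional winning probability on exiting from $x\in X_t$ is therefore
\[
1-\Big(1-\frac{z_t}2\Big)\Pi_t(x),
\qquad
\Pi_t(x)=\prod_{i\in I_t}\big(1-\theta Y_{i,x[i]}\big)\ge1-Tq\theta=\frac78 .
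\]
If $z_t=0$, exiting gives at most $1/8$, whereas playing on and finishing gives at least $1/4$. If $z_t=1$, exiting gives at least $1/2$. In that case, declining to exit gives at most $1/8+(1/4+\kappa)<1/2$. Indeed, a later signal opens with probability at most $\beta T=1/8$, and without one every later exit or finish gives at most $1/4+\kappa$. By backward induction, some deterministic optimal policy exits at the first open signal and finishes if there is none.

\emph{Step 3. Show that false claims do not pay.}
Such a policy is described by the vertices $x_1,\ldots,x_T$ that it would choose if no signal opened. Here $x_t$ is a function of the challenge gates of rounds before $t$. The signals are independent of these gates, so the winning probability is the expectation of
\begin{equation}\label{eq:payoff}
\sum_{t=1}^T\beta(1-\beta)^{t-1}\Big[1-\frac12\Pi_t(x_t)\Big]+\frac{(1-\beta)^T}4+\kappa_0\mathbf 1\{x_T\text{ is accepting}\}.
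\end{equation}
Let $\Pi_t^*=\prod_{i\in I_t}(1-\theta\rho_i)$. By \eqref{eq:truth}, $\Pi_t(x_t)\ge\Pi_t^*$, with equality when all claims of $x_t$ are true. A false claim raises one factor by at least $\theta$, and the product of the remaining factors is at least $7/8$. In that case $\Pi_t(x_t)\ge\Pi_t^*+7\theta/8$. Since $(1-\beta)^{t-1}\ge7/8$, the $t$th summand falls by at least
\[
\beta\cdot\frac78\cdot\frac12\cdot\frac{7\theta}8\ge\kappa\ge\kappa_0 .
\]
Thus, on every outcome, \eqref{eq:payoff} is at most
\[
\sum_{t=1}^T\beta(1-\beta)^{t-1}\Big[1-\frac12\Pi_t^*\Big]+\frac{(1-\beta)^T}4+\kappa_0\mathbf 1\{x_1,\ldots,x_T\text{ wins }\cG\},
\]
with equality if all claims are true.

The first two terms have total expectation $p_0$. The sequence $x_1,\ldots,x_T$ wins $\cG$ with probability at most $\val(\cG)$, because $\rho_t$ remains uniform given all gates of earlier rounds. Conversely, some optimal strategy for $\cG$ makes only true claims, since a false claim loses and a truthful move always exists. Following that strategy attains the bound.
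\end{proof}

\subsection{Amplification and Time Dilation}
Run $N_{\rm ep}=\lceil16/(\eta\kappa_0^2)\rceil$ episodes in succession. Use a separate copy of the episode for each episode number and each number of wins so far. After the last episode, move to the goal if the number of wins is at least $N_{\rm ep}(p_0+3\kappa_0/4)$. Otherwise move to an absorbing state with reward zero. Since $\kappa_0\ge7\kappa/8$, the construction has polynomial size.

No gate or lottery of an episode is visible when it starts. Lemma~\ref{lem:episode} therefore applies conditionally on everything observed before that time. If $\val(\cG)=1$, some policy wins each episode with conditional probability $p_0+\kappa_0$. If $\val(\cG)\le1/2$, every policy wins each episode with conditional probability at most $p_0+\kappa_0/2$. In each case, the Azuma--Hoeffding inequality bounds the probability of ending on the other side of the threshold by
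\[
\exp(-N_{\rm ep}\kappa_0^2/8)\le e^{-2/\eta}\le\eta/2 .
\]

For general $m$, insert $m-1$ deterministic delay steps after every transition of every episode. The transition originally at time $\tau$ now occurs at time $m\tau$. At time $m\tau$, a window of length $K=(T+2)m$ ends at time $m(\tau+T+2)-1$. A window of length $K-m+1$ ends at time $m(\tau+T+1)$. Both reveal exactly the original transitions up to index $\tau+T+1$, so the analysis holds for both window lengths. This proves (ii).

Absorption occurs at time $\Lambda=mN_{\rm ep}(2T+3)$. Set $H=\lceil2\Lambda/\eta\rceil$ and $\gamma=1-1/H$. Then $\gamma^\Lambda\ge1-\eta/2$. If $\val(\cG)=1$, the value is at least $(1-\eta/2)^2H\ge(1-\eta)H$, which proves (i). \qed

\section{Hard Games and the Lower Bounds}\label{app:games}

\subsection{Algebraic Protocols as Claim Games}
This subsection restates the argument of Lund et al.\ (1992) and Shen (1992), keeping track of rounds and memory.

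Let $q$ be prime. For a polynomial $f$ on $\mathbb F_q^k$, let $f|_{y,j}$ be the univariate polynomial obtained by fixing every coordinate other than $j$ as in $y$. A \emph{chain} is a sequence $f_0,\ldots,f_L$ of polynomials of degree at most $\Delta$ in each variable, with two properties. First, there are given indices $j_t$ and efficiently computable maps $F_t$ such that
\[
f_{t-1}(y)=F_t\big(y_{j_t},\,f_t|_{y,j_t}\big)\qquad\text{for all }y\in\mathbb F_q^k,\ 1\le t\le L.
\]
Second, $f_L$ is a product of $M\ge1$ given polynomials, each involving at most three variables.

\begin{lemma}\label{lem:chain}
For every chain and integer $b\ge1$, there is a claim game with $T=L+\lceil M/b\rceil$ rounds and at most $2q^{\Delta+3b+3}$ vertices per layer. It can be constructed in time polynomial in this bound and the description of the chain. Its value is one if $f_0(0)\ne0$, and at most $L\Delta/q$ otherwise.
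\end{lemma}

\begin{proof}
Identify $[q]$ with $\mathbb F_q$. Let $y^0=0$, and obtain $y^t$ from $y^{t-1}$ by setting coordinate $j_t$ to $\rho_t$. Each coordinate of $y^t$ is either zero or a challenge whose index is known in advance. A vertex can therefore obtain it through a claim.

For $t\le L$, a vertex of $X_t$ records a polynomial $p_t$ of degree at most $\Delta$, chosen freely by the player. It also records the claims needed to specify $\rho_{t-1}$ and $y^{t-1}_{j_t}$, and one bit stating whether all tests so far have passed. The tests use the claimed values. They are
\[
F_1(0,p_1)\ne0,\qquad F_t\big(y^{t-1}_{j_t},p_t\big)=p_{t-1}(\rho_{t-1})\quad(2\le t\le L).
\]
Round $L+1$ claims $\rho_L$ and records $v=p_L(\rho_L)$, which later vertices retain. Each of the rounds $L+1,\ldots,T$ claims the at most $3b$ coordinates of $y^L$ needed by the next $b$ factors of $f_L$, and updates their running product. A final vertex is accepting if all tests have passed and the product equals $v$. Every claim vector is available in every round, and the size bound follows by counting the recorded field elements.

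Let $p_t^*=f_t|_{y^{t-1},j_t}$. Then
\[
F_t\big(y^{t-1}_{j_t},p_t^*\big)=f_{t-1}(y^{t-1}),\qquad p_t^*(\rho_t)=f_t(y^t).
\]
If $f_0(0)\ne0$, the player always wins by making true claims and choosing $p_t=p_t^*$.

Suppose that $f_0(0)=0$ and that the player wins. All claims are true, and the first test forces $p_1\ne p_1^*$. If $p_t(\rho_t)\ne p_t^*(\rho_t)$ and $t<L$, the next test forces $p_{t+1}\ne p_{t+1}^*$. The final test forces $p_L(\rho_L)=p_L^*(\rho_L)$. Hence some $t$ has $p_t\ne p_t^*$ and $p_t(\rho_t)=p_t^*(\rho_t)$. Both polynomials are fixed before $\rho_t$ is drawn, so this has probability at most $\Delta/q$ for each $t$.
\end{proof}

\subsection{Two Preliminary Reductions}\label{app:prelim}

\paragraph{Bounded occurrence.}
We allow clauses with at most three literals. Give each occurrence of a variable its own new variable, and link the original and its copies by a path of equivalences. In a quantified formula, quantify the copies existentially in the innermost position. This preserves truth, increases the size by a constant factor, and leaves each variable in at most five clauses.

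\paragraph{From policies to decisions.}
Apply Proposition~\ref{prop:embed} with $\eta=1/10$. If $\val(\cG)=1$, a policy with value at least $V^{\RH}_{K-m+1}(s_0)-H/2$ reaches the goal with probability at least $2/5$. If $\val(\cG)\le1/2$, every policy does so with probability at most $1/20$. Running a weak planner and simulating one trajectory thus reaches the goal with probability at least $4/15$ in the first case and at most $1/20$ in the second. A simulation uses at most $H$ action queries and $n^{O(1)}$ further work. Independent repetitions distinguish the two cases with exponentially small error.

\subsection{Proof of Theorem~\ref{thm:pspace}}

\paragraph{Membership.}
Truncate the return after $O(H)$ periods, so that the discarded value is less than $(1-2\eta)H$. Evaluate the finite-horizon Bellman recursion on states and windows by depth-first search. Each window and each rational value has polynomial length, so polynomial space suffices. Compare the result with $\eta H$.

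\paragraph{Hardness.}
Take a quantified 3-CNF formula $Q_1y_1\cdots Q_ky_k\,\varphi$ with at most five occurrences per variable. Deciding its truth is PSPACE-complete. Let $L=k(k+1)$, and choose a prime $q\in[10L,20L]$.

Let $f_L$ be the product of the multilinear extensions of the clause indicators. Construct the earlier polynomials by the following operations, for $j=k,\ldots,1$. First, for each of the $k$ variables $y_i$, replace the restriction $p$ to that variable by $(1-y_i)p(0)+y_ip(1)$. Then eliminate $y_j$, replacing its restriction $p$ by
\[
p(0)p(1)\quad\text{if }Q_j=\forall,\qquad
1-(1-p(0))(1-p(1))\quad\text{if }Q_j=\exists .
\]
The first operations preserve values on $\{0,1\}^k$ and make the polynomial multilinear. The elimination then gives degree at most two in each variable. We obtain a chain with $\Delta=5$ in which $f_0$ is the truth value of the formula.

Lemma~\ref{lem:chain} with $b=1$ gives a polynomial-size game. Its value is one if the formula is true and at most $1/2$ otherwise. Proposition~\ref{prop:embed} with $m=1$ proves hardness.

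\paragraph{Two actions.}
Take $m=\lceil\log|\cA|\rceil$ in the embedding, and use the window length $(T+1)m+1$. Replace each deterministic choice and its delay steps by a binary decision tree of depth $m$. At times $m\tau,\ldots,m\tau+m-1$, the window ends before time $m(\tau+T+2)$. No new gate or lottery is therefore revealed while a choice is being spelled out. The lanes need only two actions, so the value bounds are unchanged.

\paragraph{Consequences.}
Part (a) follows from the simulation in Appendix~\ref{app:prelim}. For (b), use the instance with $m=1$ and $\eta=1/10$. Merlin sends a policy circuit, and Arthur simulates it a constant number of times. If the formula is true, some circuit reaches the goal with probability at least $2/5$. If it is false, none does so with probability above $1/20$. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$. \qed

\subsection{Proof of Theorem~\ref{thm:eth}}

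The sparsification lemma (Impagliazzo et al., 2001) states that, for every $a>0$, a 3-CNF formula on $N$ variables can be written as a disjunction of at most $2^{aN}$ such formulas with $O_a(N)$ clauses each, in time $2^{aN}N^{O(1)}$. Combine it with Appendix~\ref{app:prelim}. Under randomized ETH, there is then a constant $s>0$ such that 3-SAT with at most five occurrences per variable has no bounded-error algorithm of time $O(2^{sN})$. Let $\varphi$ be such a formula, with $N$ large and $M\le5N$ clauses.

\paragraph{Step 1. Use few rounds.}
Put $b=\lfloor\frac12\log N\rfloor$, and split the variables into $k=\lceil N/b\rceil$ groups of size at most $b$. Set $\Delta=\lceil5b\sqrt N\rceil$ and let $q>2k\Delta$ be prime. Encode the assignments to group $j$ by the elements of a set $\mathcal D_j\subseteq\mathbb F_q$ of size at most $\sqrt N$.

Each clause indicator depends on at most three groups. Interpolation extends it to a polynomial in the corresponding variables, with degree below $\sqrt N$ in each. A group meets at most $5b$ clauses, so the product $f_k$ of these polynomials has degree at most $\Delta$ in each variable. Define
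\[
f_{t-1}(y)=\sum_{a\in\mathcal D_t}f_t|_{y,t}(a),\qquad t=k,\ldots,1.
\]
This is a chain, and $f_0$ is the number of satisfying assignments modulo $q$.

Carry out the construction for the $N+1$ smallest primes above $2k\Delta$. They are all of size $N^{O(1)}$. Their product exceeds $2^N$, so $\varphi$ is satisfiable exactly when $f_0\ne0$ for at least one of them. For each prime, Lemma~\ref{lem:chain} gives a game of value one or at most $1/2$, with
\[
T=O(N/\log N),\qquad|\cG|=2^{O(\sqrt N\log^2N)} .
\]
Proposition~\ref{prop:embed} produces instances with
\[
d=T+2\le c_1N/\log N,\qquad n=2^{o(N)},
\]
where $c_1$ is an absolute constant. By Appendix~\ref{app:prelim}, a weak planner decides $\varphi$ with a multiplicative overhead of $(nN)^{O(1)}$.

\paragraph{Step 2. Prove (a).}
For large $N$, both $\lambda$ and $d$ are at most $N$. Either running time in (a) would decide $\varphi$ in time
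\[
N^{cd}\,2^{o(N)}\le2^{cc_1N+o(N)} .
\]
Taking $c=s/(2c_1)$ gives a contradiction.

\paragraph{Step 3. Prove (b).}
Fix a small $a\in(0,1)$. Add unreachable absorbing states until $2^{aN}\le n\le2^{aN}+1$. For large $N$, we then have $1/\alpha\ge aN/\log N$, so
\[
d\le\frac{c_1}{a\,\alpha}\le\frac{\omega(n)}{\alpha}.
\]
A polynomial-time weak planner on this class would decide $\varphi$ in time $2^{O(aN)}$, where the implied constant does not depend on $a$. Choosing $a$ small enough gives a contradiction. \qed

\end{document}
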